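# Data-based guarantees of set invariance from noisy data by linear programs of polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an unknown discrete-time linear system with $n$ states and $m$ inputs, we use noisy input-state data to design a linear state feedback that makes a given polytope robustly $\lambda$-contractive under polyhedral input constraints. The design is a linear program of polynomial size, which enumerates no vertices and needs no rank condition. Each of its gains is safe for all systems consistent with the data. Conversely, for process noise in a symmetric polytope, it retains every gain that stays safe when the bound on the noise in the data is multiplied by $15\sqrt{n+m}$. With errors on the recorded states and inputs, bounded sample by sample in a symmetric polytope, the same holds with the factor $72\sqrt{n+m}$. On a family of instances with $m=2n$, every linear program with $\ell$ inequalities and these two properties has factor at least $\sqrt n/(2\ln^{3/2}(8\ell+8))$, and an exact one has at least $1.5^{n-1}$ inequalities. The square-root order is thus optimal among linear programs of polynomial size, up to logarithmic factors.

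## 1. INTRODUCTION

Direct data-driven control computes a feedback law from a recorded experiment. For linear systems, the result of Willems et al. (2005) leads to a parametrization of the closed loop by data (De Persis and Tesi, 2020). When several systems explain the same data, the controller has to work for all of them (van Waarde et al., 2020).

State and input constraints enter this setting through set invariance (Blanchini and Miani, 2008). Bisoffi et al. (2019, Thms. 1–2) design from noise-free data a gain that makes a polytope $\lambda$-contractive. Their design is a linear program, and under a rank condition it loses no model-based solution. For noisy data they give a sufficient condition, imposed at all vertices of the state and disturbance sets.

The closest later work is Bisoffi et al. (2020), which gives necessary and sufficient linear programs under process noise. Like Dai and Sznaier (2018), it relies on Farkas' lemma. These programs have one matrix of multipliers for each vertex of the state set, or for each vertex of the set of consistent systems. For a box of states, the first option means $2^n$ matrices. Vertex conditions also underlie the joint design of set and controller in Mejari et al. (2023).

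Sufficient linear conditions for polytope containment without vertices are given by Sadraddini and Tedrake (2019). For measurement errors, Miller et al. (2022) use sum-of-squares hierarchies, while Bisoffi et al. (2024) and Wang and Angeli (2026) use quadratic Lyapunov functions. If nonlinear feedback is allowed, verifying controlled invariance is coNP-complete even for a known model (Villanueva and Houska, 2026). For linear feedback, a prescribed polytope and noisy data, we know of no earlier condition of polynomial size that comes with a converse.

In this paper we provide such a condition and show that its conservatism cannot be improved much by linear programming. We measure conservatism by the factor by which the noise bound on the data must be enlarged for the condition to become necessary.

- For polytopic process noise, Theorem 1 achieves the factor $15\sqrt{n+m}$, whatever the length, rank and conditioning of the data. Without noise the program is exact and recovers Theorems 1–2 of Bisoffi et al. (2019).
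- Theorem 2 achieves the factor $72\sqrt{n+m}$ when the recorded states and inputs carry errors with symmetric, sample-wise bounds. The set of consistent systems is then nonconvex in general.
- Theorem 3 shows that, in the worst case, every description of the gains by a linear program of polynomial size has factor $\Omega(\sqrt n/\ln^{3/2}n)$, and every exact one has exponential size. No complexity assumption is needed. In particular, the exponential size in Bisoffi et al. (2020) is unavoidable.

Section 2 states the problem. Sections 3 and 4 treat process noise and measurement errors, and Section 5 proves the lower bounds. An example and conclusions are in Sections 6 and 7.

**Notation.** We write $\mathbb N_k:=\{1,\dots,k\}$, $\mathbf 1$ for the vector of ones, and $M^{(i)}$ for the $i$-th row of $M$. Inequalities between matrices are entrywise. For row and column vectors, $|\cdot|_p$ is the $p$-norm and $|\cdot|:=|\cdot|_2$. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For sets, $\mathcal A\pm\mathcal B:=\{a\pm b: a\in\mathcal A,\ b\in\mathcal B\}$. Operation counts refer to real arithmetic with square roots, exponentials and logarithms.

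## 2. PROBLEM STATEMENT AND PRELIMINARIES

### 2.1 Problem statement

Consider
$$x^+=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad d\in\mathcal D. \tag{1}$$
Here $\mathcal D$ is a nonempty polytope given by inequalities, and $\mathcal D=\{0\}$ is allowed. The constraint sets are
$$\mathcal S:=\{x:\mathrm Sx\le\mathbf 1\},\qquad \mathcal U:=\{u:\mathrm Uu\le\mathbf 1\}, \tag{2}$$
with $\mathrm S\in\mathbb R^{n_s\times n}$, $\mathrm U\in\mathbb R^{n_u\times m}$ and $\mathcal S$ bounded. We fix $\lambda\in[0,1]$ and define $h\in\mathbb R^{n_s}$ by $h_i:=\max_{d\in\mathcal D}\mathrm S^{(i)}d$.

An experiment yields $T$ transitions. Their inputs, states and successor states are the columns of $U_{0,T}$, $X_{0,T}$ and $X_{1,T}$. Let
$$\Theta:=\begin{bmatrix}U_{0,T}\\X_{0,T}\end{bmatrix},\qquad r:=\operatorname{rank}\Theta\le n+m. \tag{3}$$
We assume only $\Theta\ne0$. For $t\in\mathbb N_T$, the $t$-th columns of $\Theta$ and $X_{1,T}$ are $w_t$ and $x_t^+$. A system is identified with a matrix $V\in\mathbb R^{n\times(m+n)}$, the true one being $[B\ \ A]$.

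**Definition 1.** A gain $K$ is *safe* for $V$ if
$$V\begin{bmatrix}K\\I_n\end{bmatrix}\mathcal S+\mathcal D\subseteq\lambda\mathcal S,\qquad K\mathcal S\subseteq\mathcal U. \tag{4}$$
The set of gains that are safe for all systems in a set $\mathcal C$ is $\mathcal K(\mathcal C)$.

The first inclusion in (4) is robust invariance if $\lambda=1$, and $\lambda$-contractivity if $\mathcal D=\{0\}$ and $\lambda<1$.

For $\gamma\ge1$ let $\mathcal D_\gamma:=\mathcal D+\frac{\gamma-1}{2}(\mathcal D-\mathcal D)$, which equals $\gamma\mathcal D$ when $\mathcal D=-\mathcal D$. Define
$$\mathcal C_\gamma:=\{V: x_t^+-Vw_t\in\mathcal D_\gamma\ \ \forall t\in\mathbb N_T\},\qquad \mathcal K_\gamma:=\mathcal K(\mathcal C_\gamma). \tag{5}$$
The set $\mathcal C_1$ consists of the systems consistent with the data, and contains the true one. Hence $\mathcal K_1$ is exactly the set of gains whose safety follows from the data. The sets $\mathcal K_\gamma$ shrink as $\gamma$ grows. Only the noise in the data is enlarged in (5), while $\mathcal D$ and $\lambda$ in (4) stay fixed.

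The *gain set* of a linear program is the image of its feasible set under the linear map that returns $K$.

**Problem 1.** Find a linear program whose size is polynomial in $n$, $m$, $T$ and the number of inequalities defining the sets, and whose gain set $\mathcal K'$ satisfies
$$\mathcal K_\gamma\subseteq\mathcal K'\subseteq\mathcal K_1 \tag{6}$$
with a *factor* $\gamma$ as small as possible.

### 2.2 Preliminaries on polyhedra

We use the affine form of Farkas' lemma.

**Fact 1.** Let $\{z:Cz\le c,\ Ez=e\}$ be nonempty. An affine function is nonnegative on this set if and only if it coincides on $\{z:Ez=e\}$ with $p_0+p(c-Cz)$, for a scalar $p_0\ge0$ and a row $p\ge0$. In particular, for a row $y$ and a scalar $\beta$,
$$yx\le\beta\ \ \forall x\in\mathcal S\iff \exists p\ge0:\ p\mathrm S=y,\ \ p\mathbf 1\le\beta. \tag{7}$$

The next fact is used to normalize the data.

**Fact 2** (Khachiyan, 1996). Let $z_1,\dots,z_T$ span $\mathbb R^r$. With a number of operations polynomial in $r$ and $T$, one can compute weights $\pi_t\ge0$ of sum one such that $M:=\sum_t\pi_tz_tz_t^\top$ is positive definite and $z_t^\top M^{-1}z_t\le 5r/4$ for all $t$.

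## 3. DATA-BASED DESIGN AND GUARANTEES UNDER PROCESS NOISE

Seen from one facet of $\mathcal S$, two consistent systems differ by a bounded element of the row space
$$\mathcal L:=\{\theta\Theta:\theta\in\mathbb R^{1\times(m+n)}\}.$$
We enclose these elements in a polytope with few vertices.

**Definition 2.** Rows $q_1,\dots,q_N\in\mathcal L$ form a *$\kappa$-cover* if $|q_j|_\infty\le\kappa$ for all $j$ and
$$\{y\in\mathcal L:|y|_\infty\le1\}\subseteq\operatorname{conv}\{q_1,\dots,q_N\}.$$

Necessarily $\kappa\ge1$. Covers depend only on $\Theta$ and are constructed in Section 3.1.

Take a cover, a matrix $Y\in\mathbb R^{n_s\times T}$ with rows in $\mathcal L$, and a vector $a\ge0$ in $\mathbb R^{n_s}$. Consider the linear program in the variables $G_K$, $P_1,\dots,P_N\ge0$ and $P_u\ge0$:
$$
\begin{aligned}
&P_j\mathbf 1+h\le\lambda\mathbf 1,\qquad P_j\mathrm S=(Y+aq_j)G_K\qquad\forall j\in\mathbb N_N,\\
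&P_u\mathbf 1\le\mathbf 1,\qquad P_u\mathrm S=\mathrm UU_{0,T}G_K,\\
&X_{0,T}G_K=I_n.
\end{aligned}\tag{8}
$$
It has $Tn+Nn_s^2+n_un_s$ variables. Its gain set $\mathcal K_{\rm LP}$ consists of the matrices $K=U_{0,T}G_K$. The next lemma serves both noise models.

**Lemma 1.** Let $\mathcal C$ be a nonempty set of systems.

(a) If $|\mathrm S^{(i)}V\Theta-Y^{(i)}|_\infty\le a_i$ for all $V\in\mathcal C$ and all $i$, then $\mathcal K_{\rm LP}\subseteq\mathcal K(\mathcal C)$.

(b) Let $g\in\mathbb R^n$ be nonzero and $\theta$ be a row. If $V+sg\theta\in\mathcal C$ for all $s>0$, then $\theta\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]=0$ for all $K\in\mathcal K(\mathcal C)$.

(c) Suppose that $V+g\theta\in\mathcal C$ whenever $V\in\mathcal C$, $g\in\mathbb R^n$ and $\theta\Theta=0$. Suppose also that for each $i,j$ some $V_{ij}\in\mathcal C$ satisfies $\mathrm S^{(i)}V_{ij}\Theta=Y^{(i)}+a_iq_j$. Then $\mathcal K(\mathcal C)\subseteq\mathcal K_{\rm LP}$.

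*Proof.* (a) A solution of (8) satisfies $\Theta G_K=\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]$, and $K\mathcal S\subseteq\mathcal U$ by (7). Fix $V\in\mathcal C$ and $i$. By Definition 2 there are convex weights $\alpha_j$ with $\mathrm S^{(i)}V\Theta=\sum_j\alpha_j(Y^{(i)}+a_iq_j)$. For $x\in\mathcal S$ we obtain
$$\mathrm S^{(i)}V\begin{bmatrix}K\\I_n\end{bmatrix}x=\sum_j\alpha_jP_j^{(i)}\mathrm Sx\le\sum_j\alpha_jP_j^{(i)}\mathbf 1\le\lambda-h_i .$$
These inequalities, for all $i$, are the first inclusion in (4).

(b) Otherwise $\theta\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]x\neq0$ for some $x\in\mathcal S$, since the origin is interior to $\mathcal S$. The successor of $x$ is then unbounded as $s\to\infty$, contradicting (4).

(c) Let $K\in\mathcal K(\mathcal C)$. By (b), each row annihilating $\Theta$ annihilates $\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]$. Hence $\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]=\Theta G_K$ for some $G_K$. Safety for $V_{ij}$ gives $(Y^{(i)}+a_iq_j)G_Kx\le\lambda-h_i$ on $\mathcal S$, so (7) provides the $i$-th row of $P_j$. In the same way, $K\mathcal S\subseteq\mathcal U$ provides $P_u$. ∎

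The argument that produces $G_K$ in (c) is the one used for stabilization by van Waarde et al. (2020).

For process noise, pick any $\hat V\in\mathcal C_1$ and set
$$Y:=\mathrm S\hat V\Theta,\qquad a_i:=\max_{t\in\mathbb N_T}\ \max_{V\in\mathcal C_1}\big|\mathrm S^{(i)}(V-\hat V)w_t\big|. \tag{9}$$
The set $\mathcal C_1$ is a polyhedron and $(V-\hat V)w_t\in\mathcal D-\mathcal D$. The maxima are therefore attained, and (9) takes $1+2Tn_s$ linear programs over $\mathcal C_1$. Our main result follows.

**Theorem 1.** Let the data be generated by (1), with $\Theta\neq0$. For any $\kappa$-cover, the program (8)–(9) satisfies
$$\mathcal K_{1+2\kappa}\subseteq\mathcal K_{\rm LP}\subseteq\mathcal K_1 .$$
With the cover of Proposition 1(ii) below, it has $N\le40r^2T$ and satisfies (6) with
$$\gamma=1+14\sqrt r\le15\sqrt{n+m}.$$

*Proof.* The second inclusion is Lemma 1(a) with $\mathcal C=\mathcal C_1$.

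For the first, we apply Lemma 1(c) with $\mathcal C=\mathcal C_{1+2\kappa}$. Adding $g\theta$ with $\theta\Theta=0$ changes no residual in (5), so the first hypothesis holds. By (9) and the symmetry of $\mathcal D-\mathcal D$, there is $g_i\in\mathcal D-\mathcal D$ with $\mathrm S^{(i)}g_i=a_i$. Write $q_j=\theta_j\Theta$ and let
$$V_{ij}:=\hat V+g_i\theta_j .$$
Then $\mathrm S^{(i)}V_{ij}\Theta=Y^{(i)}+a_iq_j$. Since $|\theta_jw_t|\le\kappa$,
$$x_t^+-V_{ij}w_t=(x_t^+-\hat Vw_t)-(\theta_jw_t)g_i\in\mathcal D+\kappa(\mathcal D-\mathcal D)=\mathcal D_{1+2\kappa}.$$
Thus $V_{ij}\in\mathcal C_{1+2\kappa}$, and the second hypothesis holds. ∎

Each facet is tested against its own rank-one perturbations. For this reason it suffices to cover a set of dimension $r$, although a system has $n(n+m)$ parameters.

**Remark 1.** If $\mathcal D=\{0\}$, then $a=h=0$, $Y=\mathrm SX_{1,T}$, and all sets $\mathcal K_\gamma$ coincide. The $N$ blocks of (8) are identical, and (8) is the program of Bisoffi et al. (2019) with the input constraint written through (7). Theorem 1 gives $\mathcal K_{\rm LP}=\mathcal K_1$ at any rank. At full row rank $\mathcal C_1$ is a singleton, and we recover their Theorems 1–2.

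Since (9) measures the uncertainty that the data actually leave, we can also compare with the model-based design.

**Corollary 1.** Let $\Theta$ have full row rank and set $\nu(z):=\min\{|f|_1:\Theta f=z\}$. If $K\mathcal S\subseteq\mathcal U$ and
$$\mathrm S^{(i)}(A+BK)x+h_i+(1+\kappa)a_i\,\nu\!\left(\begin{bmatrix}Kx\\x\end{bmatrix}\right)\le\lambda\qquad\forall i,\ \forall x\in\mathcal S, \tag{10}$$
then $K\in\mathcal K_{\rm LP}$.

Suppose further that uniformly bounded samples are appended, that the diameter of $\mathcal C_1$ tends to zero, and that the covers of Proposition 1(ii) are used. Then each gain that is safe for the true system at a level $\lambda'<\lambda$ belongs to $\mathcal K_{\rm LP}$ for all large $T$.

*Proof.* Choose $G_K$ with $\Theta G_K=\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]$. The row
$$y:=Y^{(i)}+a_iq_j-\mathrm S^{(i)}[B\ \ A]\Theta$$
lies in $\mathcal L$ and satisfies $|y|_\infty\le(1+\kappa)a_i$. Since $y\in\mathcal L$, we have $yG_Kx=yf$ whenever $\Theta f=\Theta G_Kx$. So (10) implies $(Y^{(i)}+a_iq_j)G_Kx\le\lambda-h_i$ on $\mathcal S$, and (7) yields a solution of (8). For the second claim, $a\to0$, $\kappa$ is constant, and $\nu$ does not increase when samples are appended. Hence (10) eventually holds. ∎

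### 3.1 Construction of covers

A $\sqrt r$-cover with $O(r^2)$ rows exists by John (1948), and Barvinok (2014) trades the number of rows against accuracy. Eisenbrand et al. (2026) relate such approximations to containment problems and compute them for zonotopes. Here a cover must be computed from $\Theta$ without enumerating vertices. We combine Fact 2 with three known devices: nets of logarithmic dimension (Kochol, 1994), conditional expectations (Raghavan, 1988), and Maurey's averaging argument (Pisier, 1981).

**Proposition 1.** There are $\kappa$-covers with

(i) $N\le4r$ and $\kappa=\sqrt{2.5\,r\ln(4rT)}$;

(ii) $N\le40r^2T$ and $\kappa=7\sqrt r$;

(iii) $N\le(40r^2T)^k+1$ and $\kappa=1+10\sqrt{r\ln(2T)/k}$, for any integer $k\ge1$.

Each is computed deterministically, with a number of operations polynomial in $n+m$, $T$ and the stated bound on $N$.

*Proof. Step 1: normalization.* Select $r$ independent rows of $\Theta$ and apply Fact 2 to the columns $z_t$ of this submatrix. Factor $M=CC^\top$ and put $v_t:=C^{-1}z_t$. Then
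$$\textstyle\sum_t\pi_tv_tv_t^\top=I_r,\qquad |v_t|^2\le 5r/4 .$$
The elements of $\mathcal L$ are the rows $y(\phi):=[\phi^\top v_1\ \cdots\ \phi^\top v_T]$ with $\phi\in\mathbb R^r$, and
$$|\phi|^2=\textstyle\sum_t\pi_t(\phi^\top v_t)^2\le|y(\phi)|_\infty^2 .$$
It therefore suffices to find points $\phi$ with $|y(\phi)|_\infty\le\kappa$ whose convex hull contains the Euclidean unit ball.

*Step 2: enclosing the ball.* Let $J$ be the power of two with $r\le J<2r$. Truncating the rows of a Hadamard matrix of order $J$ gives $\eta_1,\dots,\eta_J\in\{\pm1\}^r$ with $\sum_j\eta_j\eta_j^\top=JI_r$.

For an integer $b\ge1$, let $\Xi=-\Xi\subset\mathbb R^b$ be a finite set whose convex hull contains the unit ball and whose points have norm at most $R$. For $\Sigma\in\{\pm1\}^{r\times b}$, define the $N:=J\cdot\#\Xi$ points
$$\phi_{j,\xi}:=b^{-1/2}\operatorname{diag}(\eta_j)\Sigma\xi,\qquad j\in\mathbb N_J,\ \xi\in\Xi .$$
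For each $z\in\mathbb R^r$,
$$\max_{j,\xi}z^\top\phi_{j,\xi}\ \ge\ b^{-1/2}\max_j|\Sigma^\top\operatorname{diag}(z)\eta_j|\ \ge\ b^{-1/2}\|\Sigma^\top\operatorname{diag}(z)\|_F=|z|. \tag{11}$$
The second inequality bounds a maximum from below by a quadratic mean. By (11), the convex hull of the points contains the unit ball for every $\Sigma$.

*Step 3: choice of $\Sigma$.* The $L:=NT$ numbers $v_t^\top\phi_{j,\xi}$ are linear forms in the entries of $\Sigma$. Their coefficient vectors have norm $|v_t||\xi|/\sqrt b\le\rho:=R\sqrt{5r/(4b)}$.

Let $\tau:=\sqrt{2\ln L}/\rho$ and $\Phi:=\sum_{t,j,\xi}\exp(\tau v_t^\top\phi_{j,\xi})$. For independent uniform signs, $\mathbb E\Phi\le Le^{\tau^2\rho^2/2}=L^2$. Fix the $rb$ signs one at a time so that the conditional expectation of $\Phi$ never increases. This expectation is a sum of $L$ explicit products of exponentials and hyperbolic cosines, so it can be evaluated with polynomially many operations.

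The resulting $\Sigma$ has $\Phi\le L^2$. Since $\Xi=-\Xi$,
$$|y(\phi_{j,\xi})|_\infty\le\frac{2\ln L}{\tau}=R\sqrt{2.5\,r\ln(NT)/b}. \tag{12}$$
Taking $b=1$ and $\Xi=\{\pm1\}$ proves (i).

*Step 4: proof of (ii).* Take $\Xi:=\{z/\sqrt b: z\in\mathbb Z^b,\ |z|^2\le4b\}$ and $R=2$. A point of norm at most $\sqrt b$ lies in a unit lattice cube whose vertices have norm at most $2\sqrt b$. Hence $\operatorname{conv}\Xi$ contains the unit ball. Moreover,
$$\#\Xi\le\sum_{z\in\mathbb Z^b}e^{(4b-|z|^2)/8}\le\big(e^{1/2}(1+\sqrt{8\pi})\big)^b\le10^b .$$
The set can be listed coordinate by coordinate, since each partial vector within the norm bound extends by zeros.

Let $b$ be the least positive integer with $10^b\ge JT$. Then $N\le10J^2T\le40r^2T$ and $NT\le10^{2b}$. The bound (12) is at most $2\sqrt{5r\ln10}<7\sqrt r$.

*Step 5: proof of (iii).* Let $\kappa$ be as in (iii). Form all averages of $k$ rows of the cover (ii), with repetitions. Rescale the nonzero ones to have $\infty$-norm $\kappa$, and add the zero row.

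Let $y\in\mathcal L$ with $|y|_\infty\le1$. It is the mean of a suitably distributed random row of the cover (ii). Let $\bar q$ be the average of $k$ independent copies of that row. By Hoeffding's lemma, each entry of $\bar q-y$ is sub-Gaussian with variance proxy $49r/k$. Consequently,
$$\mathbb E|\bar q|_\infty\le1+7\sqrt{2r\ln(2T)/k}\le\kappa .$$
Thus $y=\mathbb E\bar q$ is a nonnegative combination of the rescaled rows with total weight $\mathbb E|\bar q|_\infty/\kappa\le1$. The zero row takes the remaining weight. ∎

## 4. ROBUST DESIGN FOR DATA WITH MEASUREMENT ERRORS

We now allow errors on the recorded states and inputs. The record satisfies
$$x_t^+=V(w_t+e_t)+d_t,\qquad t\in\mathbb N_T, \tag{13}$$
with $V=[B\ \ A]$ and unknown $(d_t,e_t)\in\mathcal N$. The vector $d_t$ collects the process noise and the error on the successor state. The polytope $\mathcal N=-\mathcal N$ is given by inequalities and may have empty interior. The measurement errors affect the experiment only, so safety is still defined by (4).

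Let $\mathcal C^{\rm e}_\gamma$ be the set of systems $V$ for which (13) holds with some $(d_t,e_t)\in\gamma\mathcal N$, chosen separately for each $t$. Because of the product $Ve_t$, this set need not be convex.

For rows $s$ and $v$, define the seminorm $\sigma(s,v):=\max_{(d,e)\in\mathcal N}(sd+ve)$. Given a cover, define the noise-to-signal ratio
$$\mu:=\max_{j\in\mathbb N_N}\ \sup\{\sigma(0,\theta):\theta\Theta=q_j\}\in[0,\infty].$$
It is finite exactly when $\sigma(0,\cdot)$ vanishes on a basis of the left kernel of $\Theta$. In that case any solution $\theta_j$ of $\theta_j\Theta=q_j$ attains the supremum. So $\mu$ is computed by at most $N+n+m$ linear programs over $\mathcal N$. For finite $\mu$, Definition 2 gives
$$\sigma(0,\theta)\le\mu|\theta\Theta|_\infty\qquad\text{for all rows }\theta. \tag{14}$$

We avoid searching for a consistent system and fit each facet separately, again by linear programming:
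$$\hat v_i\in\operatorname*{argmin}_v|\mathrm S^{(i)}X_{1,T}-v\Theta|_\infty,\qquad Y^{(i)}:=\hat v_i\Theta,\qquad a_i:=\tfrac52\,\sigma(\mathrm S^{(i)},\hat v_i). \tag{15}$$

**Theorem 2.** Let the data satisfy (13) with $\Theta\ne0$. Take a $\kappa$-cover and set $\gamma:=2+10\kappa$.

(a) If $\mu>1/10$, then $\mathcal K(\mathcal C^{\rm e}_\gamma)$ is empty.

(b) If $\mu\le1/10$, then the program (8), (15) satisfies $\mathcal K(\mathcal C^{\rm e}_\gamma)\subseteq\mathcal K_{\rm LP}\subseteq\mathcal K(\mathcal C^{\rm e}_1)$.

With the cover of Proposition 1(ii), and with no gain returned in case (a), the design has polynomial size and factor at most $72\sqrt{n+m}$.

*Proof.* We first record an identity. Let $V$ satisfy (13) with $(d_t,e_t)\in\mathcal N$. Take $(d_*,e_*)\in\mathcal N$ and set $g:=d_*+Ve_*$. For any $V'=V+g'\theta$ and any scalar $\alpha_t$,
$$V'(w_t+e_t+\alpha_te_*)+d_t+\alpha_td_*-x_t^+=\alpha_tg+g'\big(\theta(w_t+e_t)+\alpha_t\theta e_*\big). \tag{16}$$
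Hence $V'\in\mathcal C^{\rm e}_\gamma$ if, for each $t$, the right-hand side vanishes for some $|\alpha_t|\le\gamma-1$.

(a) Since $\mu>1/10$, the open cone $\{\theta:|\theta\Theta|_\infty<10\kappa\,\sigma(0,\theta)\}$ is nonempty. Given any $K$, it therefore contains a row $\theta$ with $\theta\left[\begin{smallmatrix}K\\I_n\end{smallmatrix}\right]\ne0$. Normalize $\sigma(0,\theta)=1$ and choose $(d_*,e_*)\in\mathcal N$ with $\theta e_*=1$. Let $V$ be the true system, and note that
$$|\theta(w_t+e_t)|\le10\kappa+1=\gamma-1 .$$

If $g\neq0$, the right-hand side of (16) vanishes for $g'=sg$ and $\alpha_t=-\frac{s}{1+s}\theta(w_t+e_t)$, for all $s>0$. If $g=0$, it vanishes for every $g'$ with $\alpha_t=-\theta(w_t+e_t)$. In both cases Lemma 1(b) shows that $K\notin\mathcal K(\mathcal C^{\rm e}_\gamma)$.

(b) Fix $V\in\mathcal C_1^{\rm e}$ and $i$, and put $c:=\sigma(\mathrm S^{(i)},\mathrm S^{(i)}V)$. By (13), the row $\mathrm S^{(i)}V$ has fitting error at most $c$ in (15), and so does the minimizer $\hat v_i$. Thus $|(\mathrm S^{(i)}V-\hat v_i)\Theta|_\infty\le2c$. By (14),
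$$|\sigma(\mathrm S^{(i)},\hat v_i)-c|\le\sigma(0,\hat v_i-\mathrm S^{(i)}V)\le2\mu c\le c/5 .$$
It follows that
$$|\mathrm S^{(i)}V\Theta-Y^{(i)}|_\infty\le2c\le a_i\le3c. \tag{17}$$
Lemma 1(a) now gives the second inclusion.

For the first inclusion we check the hypotheses of Lemma 1(c). If $\theta\Theta=0$, then (14) and the symmetry of $\mathcal N$ give $\theta e=0$ for all $(d,e)\in\gamma\mathcal N$. This proves the first hypothesis.

For the second, keep $V$, $i$ and $c$ as above and fix $j$. If $c=0$, then $V_{ij}:=V$ works by (17). Otherwise let
$$\theta:=(\hat v_i+a_i\theta_j-\mathrm S^{(i)}V)/c .$$
By (14), (17) and $\sigma(0,\theta_j)\le\mu$,
$$|\theta\Theta|_\infty\le2+3\kappa,\qquad\sigma(0,\theta)\le2\mu+3\mu\le\tfrac12 .$$
Choose $(d_*,e_*)$ attaining the maximum that defines $c$, so that $\mathrm S^{(i)}g=c$. Then $V_{ij}:=V+g\theta$ satisfies $\mathrm S^{(i)}V_{ij}\Theta=Y^{(i)}+a_iq_j$. With $g'=g$, the right-hand side of (16) vanishes for
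$$\alpha_t=-\frac{\theta(w_t+e_t)}{1+\theta e_*}.$$
Finally, $|\alpha_t|\le2(2+3\kappa+\frac12)=5+6\kappa\le\gamma-1$, because $\kappa\ge1$. So $V_{ij}\in\mathcal C^{\rm e}_\gamma$. ∎

**Remark 2.** When consecutive transitions share a measurement, their errors are linked, and the consistent systems form a subset of $\mathcal C_1^{\rm e}$. The safety guarantee still holds. The converse refers to the sample-wise set $\mathcal C^{\rm e}_\gamma$, and we do not claim it for the linked model.

## 5. LIMITS OF LINEAR PROGRAMMING DESIGNS

We return to process noise and ask whether another linear program could do much better than (8). The *extension complexity* of a polytope is the least number of inequalities of a polyhedron that maps linearly onto it.

**Fact 3** (Yannakakis, 1991; Fiorini et al., 2015; Kaibel and Weltge, 2015). Extension complexity is invariant under affine isomorphisms, and under polarity when the origin is interior. It does not increase when passing to a face. The polytope $\operatorname{conv}\{xx^\top:x\in\{\pm1\}^n\}$ is affinely isomorphic to the correlation polytope of order $n-1$, and has extension complexity at least $1.5^{n-1}$ for $n\ge2$.

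**Theorem 3.** For each $n\ge2$ there is an instance of Problem 1 with $m=2n$, $T=3n$, a controllable system, an invertible $\Theta$, and symmetric boxes $\mathcal S$, $\mathcal U$, $\mathcal D$, for which the following holds. If a linear program with $\ell$ inequalities, and any number of variables and equalities, has a gain set satisfying (6), then
$$\gamma\ge\frac{\sqrt n}{2\,\ln^{3/2}(8\ell+8)}. \tag{18}$$
If (6) holds with $\gamma=1$, then $\ell\ge1.5^{n-1}$.

The proof finds the unit ball of a matrix norm as a section of the set of safe gains. Steps 2–4 adapt to this ball the argument that Fawzi (2018, Thm. 2) gave for the positive semidefinite cone.

*Proof. Step 1: the instance.* Let $A=0$, $B=[I_n\ \ 0]$, $\lambda=3/4$, and
$$\mathcal S=[-1,1]^n,\qquad\mathcal U=[-1,1]^{2n},\qquad\mathcal D=[-\tfrac14,\tfrac14]^n .$$
Let $\mathbf e_1,\dots,\mathbf e_n$ be the unit vectors of $\mathbb R^n$. Starting at the origin, and with zero realized disturbance, apply the inputs
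$$(2n^2\mathbf e_1,0),\ 0,\ \dots,\ (2n^2\mathbf e_n,0),\ 0,\ (0,\mathbf e_1/4),\ \dots,\ (0,\mathbf e_n/4).$$
The columns of $\Theta$ are then nonzero multiples of the $3n$ unit vectors of $\mathbb R^{3n}$. The set $\mathcal C_\gamma$ consists of the matrices $[I_n+\Delta_1\ \ \Delta_2\ \ \Delta_3]$ in which the entries of $\Delta_1$ and $\Delta_3$ have modulus at most $\gamma/(8n^2)$, and those of $\Delta_2$ at most $\gamma$.

For $F\in\mathbb R^{n\times n}$ let $\|F\|:=\max_{x,y\in\{\pm1\}^n}y^\top Fx$, and let $\mathcal B$ be the unit ball of this norm. The gain $\left[\begin{smallmatrix}0\\F\end{smallmatrix}\right]$ gives the closed-loop matrix $\Delta_2F+\Delta_3$. Maximizing each of its rows over $\mathcal C_\gamma$ and $\mathcal S$ yields
$$\begin{bmatrix}0\\F\end{bmatrix}\in\mathcal K_\gamma\iff\gamma\Big(\|F\|+\frac1{8n}\Big)\le\frac12, \tag{19}$$
since the right-hand side also implies the input constraint.

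Inequality (18) is trivial if $\gamma>n$, so assume $\gamma\le n$. Let $\mathcal P:=\{2F:\left[\begin{smallmatrix}0\\F\end{smallmatrix}\right]\in\mathcal K'\}$. Taking this section only adds equalities, so $\mathcal P$ is a linear image of a polyhedron with $\ell$ inequalities. By (6) and (19),
$$\tfrac{3}{4\gamma}\mathcal B\subseteq\mathcal P\subseteq\mathcal B .$$

*Step 2: a nonnegative factorization.* Let $Z\in\{\pm1\}^{n\times n}$ and $x,y\in\{\pm1\}^n$ be uniform and independent. By Hoeffding's inequality and a union bound, the event $\Omega:=\{\|Z\|\le2n^{3/2}\}$ has probability $\omega\ge1-4^ne^{-2n}\ge1/2$. With $\beta:=\frac83\gamma n^{3/2}$, we have $Z/\beta\in\mathcal P$ on $\Omega$.

For each $(x,y)$, the function $F\mapsto1-y^\top Fx$ is nonnegative on $\mathcal P$. By Fact 1, it is a nonnegative combination of the constant one and the $\ell$ slacks of the program, with coefficients that depend only on $(x,y)$. For each $Z\in\Omega$, evaluate the slacks at one fixed preimage of $Z/\beta$. After dropping zero terms and normalizing, we get
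$$1_\Omega(Z)\Big(1-\frac{y^\top Zx}{\beta}\Big)=\sum_j\omega_jf_j(Z)g_j(x,y). \tag{20}$$
The sum has at most $\ell+1$ terms, with $\omega_j>0$, $f_j,g_j\ge0$ and $\mathbb Ef_j=\mathbb Eg_j=1$.

For fixed $Z$, the variable $y^\top Zx$ has mean zero and second moment $n^2$. Take expectations in (20), first directly and then after multiplying by $-y^\top Zx$. With the Cauchy–Schwarz inequality, this gives
$$\sum_j\omega_j=\omega,\qquad\frac{\omega n^2}{\beta}\le\sum_j\omega_j\,\|\mathbb E[f_jZ]\|_F\,\|\mathbb E[g_jyx^\top]\|_F. \tag{21}$$
Put $k_j:=\ln\max f_j\ge0$ and $k_j':=\ln\max g_j\ge0$. The left-hand side of (20) is at most $2$, so $k_j+k_j'\le\ln(2/\omega_j)$.

*Step 3: bounds on each term.* Let $\|H\|_F=1$ and $\tau>0$. By Jensen's inequality,
$$\tau\,\mathbb E[f_j\langle H,Z\rangle]\le\ln\mathbb E[f_je^{\tau\langle H,Z\rangle}]\le k_j+\tau^2/2 .$$
Optimizing over $\tau$ and $H$ gives $\|\mathbb E[f_jZ]\|_F\le\sqrt{2k_j}$.

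Next, for $\tau<1$ and an independent standard Gaussian vector $\zeta$,
$$
\begin{aligned}
\mathbb Ee^{\tau y^\top Hx}&\le\mathbb Ee^{\tau^2|Hx|^2/2}=\mathbb Ee^{\tau\zeta^\top Hx}\le\mathbb Ee^{\tau^2|H^\top\zeta|^2/2}\\
&=\det(I_n-\tau^2HH^\top)^{-1/2}\le(1-\tau^2)^{-1/2}.
\end{aligned}
$$
With $\tau=\sqrt3/2$, the same use of Jensen's inequality gives $\|\mathbb E[g_jyx^\top]\|_F\le\frac2{\sqrt3}(k_j'+\ln2)$.

For $s,s'\ge0$ we have $\sqrt s\,s'\le\frac{2}{3\sqrt3}(s+s')^{3/2}$. The product of the two norms in (21) is therefore at most
$$\tfrac{4\sqrt2}{9}\ln^{3/2}(4/\omega_j)\le\tfrac23\ln^{3/2}(4/\omega_j).$$

*Step 4: proof of (18).* The function $\ln^{3/2}$ is increasing and concave on $[4,\infty)$. Hence (21) yields
$$\frac{3\sqrt n}{8\gamma}=\frac{n^2}{\beta}\le\frac23\sum_j\frac{\omega_j}{\omega}\ln^{3/2}\frac4{\omega_j}\le\frac23\ln^{3/2}\frac{4(\ell+1)}{\omega}\le\frac23\ln^{3/2}(8\ell+8).$$
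This implies (18).

*Step 5: exact programs.* If $\gamma=1$, then $\mathcal P=(1-\frac1{4n})\mathcal B$ by (19). The polar of $\mathcal B$ is $\operatorname{conv}\{yx^\top:x,y\in\{\pm1\}^n\}$. Its face of trace $n$ is $\operatorname{conv}\{xx^\top:x\in\{\pm1\}^n\}$. Fact 3 gives $\ell\ge1.5^{n-1}$. ∎

**Remark 3.** On these instances, Theorem 1 achieves the factor $O(\sqrt n)$ with polynomial size. By (18), a factor $n^{1/2-\varepsilon}$ with fixed $\varepsilon\in(0,1/2)$ requires size $\exp(\Omega(n^{2\varepsilon/3}))$. Proposition 1(iii) attains that factor with size $\exp(O(n^{2\varepsilon}\ln^2n))$.

## 6. NUMERICAL EXAMPLE

We compare the conditions on an instance where all thresholds have a closed form. Let $n=m=64$, $A=2I_n$, $B=I_n$, $\lambda=1$, and
$$\mathcal S=[-1,1]^n,\qquad\mathcal U=[-2,2]^n,\qquad\mathcal D=[-\delta,\delta]^n .$$
Write $H_k$ for the Sylvester–Hadamard matrix of order $k$, and $\eta_1,\dots,\eta_{64}$ for the columns of $H_{64}$. Starting at the origin with zero realized disturbance, apply the inputs $\eta_1,-2\eta_1,\dots,\eta_{64},-2\eta_{64}$. Then $T=128$ and $\Theta$ is invertible.

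We seek the largest $\delta$ at which the gain $K=-2I_n$ is certified. Its matrix $G_K$ is unique: the odd rows are zero and the even rows form $H_{64}/64$. Also, $X_{1,T}G_K=0$.

The exact condition is $\delta(1+\max_{x\in\mathcal S}|G_Kx|_1)\le1$. The maximum is at most $8$ by the Cauchy–Schwarz inequality, with equality at $x=(1,1,1,-1)^{\otimes3}$. Proposition 1 of Bisoffi et al. (2019) replaces $|G_Kx|_1$ by $T|G_Kx|_\infty$, whose maximum is $128$.

For (8), take $\hat V=X_{1,T}\Theta^{-1}$, so that $a=\delta\mathbf 1$. The rows of $\pm\sqrt{128}\,H_{128}$ form a $\sqrt{128}$-cover. Each $q_jG_K$ is $\pm\sqrt{128}$ times a row of $I_n$, so the condition is $\delta(1+\sqrt{128})\le1$.

| Condition | Blocks in the general formulation | Largest $\delta$ |
|---|---|---|
| Bisoffi et al. (2020), Thm. 1 (exact) | $2^{64}$ | $1/9\approx0.111$ |
| Bisoffi et al. (2019), Prop. 1 | more than $2^{64}$ | $1/129\approx0.008$ |
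| Program (8)–(9) | $256$ | $1/(1+\sqrt{128})\approx0.081$ |

This cover is well aligned with the data, and the loss is much smaller than the worst case allowed by Theorem 1. Other covers may lose more.

## 7. CONCLUSIONS

Safe linear gains can be designed from noisy data by a linear program of polynomial size whose conservatism is of order $\sqrt{n+m}$. This holds at any rank of the data, both for polytopic process noise and for symmetric sample-wise measurement errors. In the worst case, the square-root order is optimal up to logarithmic factors among linear programs of polynomial size that describe the gains, and exact ones have exponential size.

The constants are not optimized, and for process noise the exact program remains preferable when the state set has few vertices. We leave open the precise trade-off at superpolynomial sizes, and whether semidefinite programs or other polynomial-time methods achieve a smaller factor.
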